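# SEQUENTIAL WEBER CORRESPONDENCE ANALYSIS: THE NUMBER OF POINTS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A non-negative table $W=\{w_{ij}\}$ with $n$ rows can be read as a weighted bipartite graph. *Weber Correspondence Analysis* (WCA), which goes back to Heiser [1987], draws this graph by minimizing the weighted sum of unsquared distances, with centered and orthonormal row scores. De Leeuw and Michailidis [2003] show that in one dimension the rows collapse to two points. They then add dimensions one at a time, each orthogonal to the previous ones. Their Theorem 7 asserts that the second dimension splits one of the first two groups, and they conclude that $p$ dimensions give a binary tree with $p+1$ points.

We determine how far the two-point result really extends to this sequential method. Theorem 7 turns out to be false. For connected tables, the largest possible number of row points in $p$ dimensions is exactly $(p+1)!$.

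A weaker form of collapse does survive. A connected table with $n$ rows gives at most $2p^{5/2}\sqrt n$ points. When $n$ is bounded by a fixed power of $p$, the maximum has exact order $\min\{n,p^{5/2}\sqrt n\}$. Thus order $n^{1/5}$ dimensions are necessary to produce order $n$ points, and for suitable tables they are sufficient.

The closest other work is that of Yang et al. [2019], who study the same sequence of problems for graphs under the name *$\ell_1$ Fourier basis*. Their Corollary 5 shows that the $k$-th non-constant vector has at most $k+1$ values. This implies the upper bound $(p+1)!$ for graphs, and we repeat their argument for tables in Lemma 2. Our contributions are the bound in terms of $n$ and the two constructions showing that the bounds are sharp. They apply to the $\ell_1$ Fourier basis as well. The first construction uses an interpolation argument of Baker and Pixley [1975].

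## 2. Problem Formulation

Eliminating the column scores gives the loss function
$$\sigma(x)=\min_y\sum_i\sum_j w_{ij}|x(i)-y(j)|.$$
We always assume that the bipartite graph is connected. Then $\sigma$ is a seminorm that vanishes only on constants. In the *indicator case*, $W$ consists of the indicator matrices of a number of categorical variables.

Let $x_0$ be a constant unit vector. A *sequential solution* is a sequence $x_1,\dots,x_p$ in which $x_k$ minimizes $\sigma$ over the unit vectors orthogonal to $x_0,\dots,x_{k-1}$. With $\sigma_k=\sigma(x_k)$ we have $0=\sigma_0<\sigma_1\le\dots\le\sigma_p$. Row $i$ is drawn at the point $(x_1(i),\dots,x_p(i))$. Let $N(n,p)$ be the largest number of distinct row points, over all connected tables with $n$ rows and all their sequential solutions.

Consider first the table in Section 5.2 of de Leeuw and Michailidis [2003],
$$W=\begin{bmatrix}1&0&1&0\\0&1&0&1\\1&0&0&1\\0&1&1&0\end{bmatrix}.$$
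Put $a=\frac12(1,-1,1,-1)$, $b=\frac12(1,-1,-1,1)$ and $c=\frac12(1,1,-1,-1)$. Then
$$\sigma(\alpha a+\beta b+\gamma c)=2\max(|\alpha|,|\gamma|)+2\max(|\beta|,|\gamma|).$$
On the unit sphere the minimum is $2$, attained only at $\pm a$ and $\pm b$. So the first two dimensions give four points, while splitting one of the first two groups has loss $2\sqrt2$. The proof of their Theorem 7 overlooks that the second partition can cross the first.

**Theorem 1.** *Let $2\le p<n$.*

*(a) $N(n,p)\le\min\{n,\ (p+1)!,\ 2p^{5/2}\sqrt n\}$.*

*(b) There is an absolute constant $c$ such that $N(n,p)\ge K$ for every positive integer $K\le(p+1)!$ with $n\ge p^cK^2$.*

*(c) For every $t$ there is a $c_t>0$ such that $N(n,p)\ge c_t\min\{n,p^{5/2}\sqrt n\}$ whenever $n\le p^t$.*

*The lower bounds are attained in the indicator case, by every sequential solution of the tables constructed.*

The three parts are proved in Sections 3, 5 and 6.

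## 3. Upper Bounds

An optimal $y(j)$ is a weighted median, and its position depends only on the ordering of $x$. Hence $\sigma$ is linear on each closed cone of vectors with a given ordering.

**Lemma 2.** *The vector $x_k$ has at most $k+1$ values.*

*Proof.* Otherwise some $z\ne0$ is constant on the level sets of $x_k$ and orthogonal to $x_0,\dots,x_k$. For small $\tau$ the function $\sigma(x_k+\tau z)$ is affine in $\tau$, so it is at most $\sigma_k$ for some $\tau\neq0$. Since $\|x_k+\tau z\|>1$, normalizing gives a loss below $\sigma_k$. □

**Lemma 3.** *Let $\Pi$ be the projection on the orthogonal complement of $x_0,\dots,x_{k-1}$. For all $z$,*
$$\sigma_k\|\Pi z\|\le\sigma(z)+\sum_{j<k}\sigma_j|\langle z,x_j\rangle|.\tag{1}$$
*Moreover, there is a vector*
$$g=\sigma_kx_k+\sum_{1\le j<k}\lambda_jx_j,\qquad|\lambda_j|\le\sigma_j,\tag{2}$$
*such that $\langle g,z\rangle\le\sigma(z)$ for all $z$, with equality at $x_k$.*

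*Proof.* We have $\sigma_k\|\Pi z\|\le\sigma(\Pi z)$, and the triangle inequality gives (1). On the range of $\Pi$, the functional $\sigma_k\langle x_k,\cdot\rangle$ is bounded by $\sigma$. Let $g$ be a Hahn–Banach extension. Testing it on $\pm x_j$ gives $|\langle g,x_j\rangle|\le\sigma_j$. □

**Theorem 4.** *If the distinct points of a sequential solution carry $n_1\ge n_2\ge\cdots$ rows, then*
$$\sum_i\sqrt{n_i}\le2p^{5/2}\sqrt n,\qquad\sum_{i>K}n_i\le\frac{p^5}{K}\,n\quad(K=1,2,\dots).$$

*Proof.* Up to a constant, $x_k$ is a positive combination of the indicators of at most $k$ upper level sets $S$. These indicators lie in one order cone, so equality in Lemma 3 holds for each of them. Since $g$ is centered,
$$\sigma(1_S)=\langle g,1_S-\tfrac12\rangle\le\tfrac12\sqrt n\,\|g\|\le\tfrac12\sigma_p\sqrt{pn}.$$
The $p$ dimensions have at most $p^2$ such sets.

For each $S$ choose optimal column scores in $\{0,1\}$, and classify rows and columns by their scores for all $S$. The rows in one class form the set $C$ of rows at one point. The weight of the edges leaving that class is at least $\sigma(1_C)$. Every edge between two classes is counted in some $\sigma(1_S)$. Therefore
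$$\sum_C\sigma(1_C)\le2\sum_S\sigma(1_S)\le\sigma_p\,p^{5/2}\sqrt n .$$
By (1) with $k=p$,
$$\sqrt{|C|}\le\frac{\sigma(1_C)}{\sigma_p}+|\langle1_C,x_0\rangle|+2\sum_{j=1}^{p-1}|\langle1_C,x_j\rangle|.$$
Sum over $C$, using $\sum_C|\langle1_C,x_j\rangle|\le\sqrt n$ and $2p-1\le p^{5/2}$. This gives the first inequality.

For the second, let $B_1$ and $B_2$ be the sums of $\sqrt{n_i}$ over $i\le K$ and $i>K$. Then $\sum_{i>K}n_i\le B_1B_2/K\le(B_1+B_2)^2/(4K)$. □

Lemma 2 and Theorem 4 prove Theorem 1(a).

## 4. Masses and Medians

Our examples are connected graphs with rational edge weights, in which parallel edges are allowed. Each vertex has a mass $\mu(v)$, a positive integer multiple of a unit $\nu$. Sequential solutions are defined by
$$\sigma(z)=\sum_{\text{edges}}w_{vv'}|z(v)-z(v')|,\qquad\langle z,z'\rangle=\sum_v\mu(v)z(v)z'(v).$$
Lemma 3 holds with the same proof, and says that $g$ is a subgradient of $\sigma$ at $x_k$. Hence there are $s_{vv'}=-s_{v'v}\in[-1,1]$, equal to the sign of $x_k(v)-x_k(v')$ when this difference is non-zero, such that for every vertex set $S$
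$$\sum_{v\in S}\mu(v)g(v)=\sum_{v\in S,\ v'\notin S}w_{vv'}s_{vv'}.\tag{3}$$

**Lemma 5.** *Suppose such a graph has more than $p$ vertices and total mass $n\nu$. There is a connected table with $n$ rows, in the indicator case, with the following property. Up to scale, each of its $p$-dimensional sequential solutions is one for the graph, with vertex $v$ repeated $\mu(v)/\nu$ times.*

*Proof.* Replace $v$ by $\mu(v)/\nu$ vertices of unit mass. One inherits the edges of $v$, and the others are joined to it with an integer weight $\Lambda$. The vectors constant on these groups form a space of dimension greater than $p$. So $\sigma_k$ and $\|g\|$ are bounded independently of $\Lambda$. For large $\Lambda$, equation (3) at the added vertices forces $x_k$ to be constant on each group.

Now scale the weights to integers and replace each edge by parallel edges of unit weight. For each of these create a variable, with the two ends in one category and every other row in a category of its own. Its loss is the absolute difference between the two ends. □

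We use two kinds of auxiliary vertices.

A *bridge* $v$ is joined to two *ends* with weights at least $\omega$. If $\mu(v)|g(v)|$ plus the weight of its other edges is less than $2\omega$, then (3) puts $x_k(v)$ between the values of its ends.

A *gate* $v$ has mass $\nu$, three *input* edges of equal weight, and at most one further edge, which is lighter by at least $w$. The input weight is at least $w$. If $\nu|g(v)|<w$, then $x_k(v)$ is the median of the inputs. Indeed, at any other value two input edges have the same sign in (3), and the right-hand side has absolute value at least $w$.

A *formula* is an expression built from given vertices with the three-argument median. We realize it as a tree of gates, giving input weight $(i+2)w$ to the gates at distance $i$ from the output gate. The output gate may have a further edge of weight $w$.

The next lemma is the argument of Baker and Pixley [1975], arranged to have small depth.

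**Lemma 6.** *Let $z_1,\dots,z_p$ be functions on a finite set, with $p\ge2$. Suppose that for each $j<k$ we are given four corners $q^{\pm\pm}$, at which $(z_j,z_k)$ takes the four combinations of maximum and minimum. For any elements $a_1,\dots,a_p$ there is a formula of depth $O(\log p)$ whose value under $z_k$ is $z_k(a_k)$ for every $k$. It depends only on the $a_k$ and the corners.*

*Proof.* Coordinates $j$ and $k$ are matched by
$$\operatorname{med}\big(\operatorname{med}(a_j,q^{++},q^{-+}),\ \operatorname{med}(a_j,q^{+-},q^{--}),\ a_k\big).$$
Suppose any $i\geq2$ coordinates can be matched. Given $i+\lfloor i/2\rfloor$ coordinates, choose three disjoint subsets of size $\lfloor i/2\rfloor$. For each subset take a formula matching the other $i$ coordinates. The median of the three formulas matches all of them. □

## 5. Attaining $(p+1)!$ Points

Let $L$ be the power of two with $p<L\le2p$, and let $\epsilon=L^{-C}$ for a large absolute integer $C$. In this section $O(\alpha)$ denotes a quantity of absolute value at most $L^a\alpha$, with $a$ absolute and independent of $C$.

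We build a graph whose solution is close to the Haar system. Bridges supply the corners for Lemma 6, and a perturbation of their masses gives dimension $k$ all of its $k+1$ values.

### 5.1. Haar functions

A *cell* of $\Omega=\{0,\dots,L-1\}$ is a residue class modulo one of $1,2,4,\dots,L$. For $1\le k<L$ put $d_k=\lfloor\log_2k\rfloor$. Let $I_k$ be the class of $k$ modulo $2^{d_k}$, and let $I_k^\pm$ be the two cells that halve it. Define
$$h_k=1_{I_k^+}-1_{I_k^-},\qquad\ell_k=|I_k|,\qquad\rho_k=4^{d_k}k,$$
and $h_0=1$. Halving $I_1,\dots,I_k$ gives a partition $\mathcal A_k$ into $k+1$ cells. The functions constant on these cells are spanned by $h_0,\dots,h_k$.

Write $\bar f_A$ for the mean of $f$ on $A$. Extend functions on $\Omega$ to ordered pairs $u\ne v$ by
$$Ef(u,v)=f(u)+f(v)-\bar f_B,$$
where $B$ is the largest cell containing $v$ but not $u$. Put $H_k=Eh_k$. Since cells are nested or disjoint, $H_k(u,v)$ equals $h_k(u)$ if this is non-zero, and $h_k(v)$ otherwise.

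Let $\pi$ be a permutation of $\Omega$ that exchanges $I_k^+$ and $I_k^-$ and fixes the rest. It changes the sign of $H_k$ and preserves $H_j$ for $j<k$. Thus
$$\sum_{u\ne v}H_j(u,v)H_k(u,v)=0\qquad(0\le j<k).\tag{4}$$

For $A\in\mathcal A_{k-1}$ define the following linear form in variables $\theta_{uv}$:
$$\Theta_k(A)=\frac1{|A|}\sum_{u\ne v}\theta_{uv}H_k(u,v)\,E1_A(u,v).$$
Distinct cells $A,A'\ne I_k$ give distinct forms. Indeed, for $u\in A$ and $v\in I_k^+$, the coefficient of $\theta_{uv}$ is $1/|A|$ in the first form and non-positive in the second. There are fewer than $L^3$ triples $(k,A,A')$. By counting, we can fix integers $0\le\theta_{uv}\le L^3$ making all differences $\Theta_k(A)-\Theta_k(A')$ non-zero. These differences are multiples of $L^{-2}$.

### 5.2. The graph

The graph has three kinds of vertices.

- Every cell is a vertex, and $I_k$ is joined to each half with weight $\rho_k\ell_k/2$. Singletons are identified with elements of $\Omega$ and have mass $1$. The other cells have mass $\nu$.
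- Every ordered pair $(u,v)$ with $u\neq v$ is a bridge of mass $\epsilon^3+\epsilon^5\theta_{uv}$. It is joined to $u$ with weight $\epsilon+\epsilon^4$ and to $v$ with weight $\epsilon$.
- Choose $K$ of the $(p+1)!$ tuples in $\mathcal A_1\times\dots\times\mathcal A_p$. For each, choose an $a_k$ in its $k$-th cell for every $k$, and add the formula of Lemma 6 with $w=\epsilon^6/K$.

The corner for $j<k$ and signs $\alpha,\beta$ is chosen as follows. Take $v\in I_k^\beta$. If $v\in I_j^\alpha$, use $v$. Otherwise $I_j^\alpha$ is disjoint from $I_k$, and we use a bridge $(u,v)$ with $u\in I_j^\alpha$.

There are $O(K)$ gates, and their edges have total weight $O(\epsilon^6)$. Suppose $n\ge\epsilon^{-15}K^2$. Let $1/\nu$ be the largest multiple of $\epsilon^{-5}$ for which the graph needs at most $n$ rows. Then $\nu\le\epsilon^{14}/K^2$. Add the $O(\epsilon^{-5})$ spare rows to the vertex $I_1$. The gates and non-singleton cells then have total mass $O(\epsilon^9)$.

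### 5.3. The solution

**Lemma 7.** *In every sequential solution, all gates take the median of their inputs, and each $x_k$ has a multiple $z_k$ with the following properties.*

*(i) On $\Omega$ we have $z_k=h_k+\xi_k$, with $\xi_k\in\operatorname{span}(h_0,\dots,h_{k-1})$ and $|\xi_k|\le\epsilon^4$.*

*(ii) The value $z_k(u,v)$ lies between $z_k(u)$ and $z_k(v)$. It equals $z_k(u)$ if $u\in I_k$, and $z_k(v)$ if $u\notin I_k$ and $v\in I_k$.*

*(iii) $z_k$ has $k+1$ values on $\Omega$.*

*Proof.* Vectors supported on $\Omega$ show that $\sigma_k=O(1)$. Hence $\mu(v)|g(v)|\le\|g\|\sqrt{\mu(v)}=O(\sqrt{\mu(v)})$. By Section 4, bridges lie between their ends and gates take medians. The edges between cells have weight at least $1$, so $x_k=O(1)$ everywhere.

We use induction on $k$, with $z_0=1$. By (i) and (ii), $|z_j-H_j|\le\epsilon^4$ on the bridges for $j<k$. The induction hypotheses contain no $O$-terms, so the implied exponents do not grow with $k$.

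*Step 1: a competitor.* Define
$$\kappa=\rho_k\ell_k+\epsilon\sum_{u\ne v}|h_k(u)-h_k(v)|,\qquad\phi_{uv}(\tau)=\epsilon^4|\tau-h_k(u)|-\frac{\kappa\epsilon^3}{2\ell_k}\tau^2,$$
and $\Phi(z)=\sum\phi_{uv}(z(u,v))$. Let $f$ equal the mean of $h_k$ at each cell, $H_k$ on the bridges, and zero on the gates. Then
$$\sigma(f)=\kappa+\epsilon^4\sum|f(u,v)-h_k(u)|+O(\epsilon^5),\qquad\|f\|^2=\ell_k+\epsilon^3\sum f(u,v)^2+O(\epsilon^5).\tag{5}$$
By (4), $\langle f,z_j\rangle=O(\epsilon^5)$ for $j<k$. Thus (1) gives
$$\sqrt{\ell_k}\,\sigma_k\le\kappa+\Phi(H_k)+O(\epsilon^5)=\rho_k\ell_k+O(\epsilon).\tag{6}$$

*Step 2: approximate values on $\Omega$.* Write $x_k=\sum c_lh_l$ on $\Omega$. Orthogonality gives $c_l=O(\epsilon^3)$ for $l<k$. Normalization gives $\sum_{l\ge k}\ell_lc_l^2=1+O(\epsilon^3)$.

Suppose $\psi$ has sum zero on $\Omega$, and $|\bar\psi_A|\le\rho_l$ whenever $A=I_l^\pm$. Telescoping down the tree of cells gives, for any $z$,
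$$\sum_{u\in\Omega}\psi(u)z(u)=\sum_l\sum_{A=I_l^\pm}|A|\,\bar\psi_A\,\big(z(A)-z(I_l)\big).\tag{7}$$
This is at most the loss of $z$ on the edges between cells.

For $l\ge k$ put $\gamma_l=\rho_l-\rho_i$ if $I_l$ is a half of some $I_i$ with $i\ge k$, and $\gamma_l=\rho_l$ otherwise. These numbers telescope along chains of cells, so (7) applies to $\psi=\sum_{l\ge k}\operatorname{sign}(c_l)\gamma_lh_l$.

For $l>k$ we have $\gamma_l\sqrt{\ell_l}\ge\rho_k\sqrt{\ell_k}+1$. If $d_l=d_k$, this follows from $\gamma_l=\rho_l$. If $d_l>d_k$, it follows from $\gamma_l\ge\frac34\rho_l$ and $\frac34\cdot\frac4{\sqrt2}>2$. Hence
$$\sigma_k\ge\sum_{l\ge k}\gamma_l\ell_l|c_l|\ge\rho_k\sqrt{\ell_k}\Big(\sum_{l\ge k}\ell_lc_l^2\Big)^{1/2}+\sum_{l>k}|c_l|.$$
With (6), this gives $\sigma_k=\rho_k\sqrt{\ell_k}+O(\epsilon)$ and $c_l=O(\epsilon)$ for $l>k$. Choose the sign of $x_k$ so that $c_k=\ell_k^{-1/2}+O(\epsilon)$, and put $z_k=x_k/c_k$.

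*Step 3: exact ties on $\Omega$.* By (2), $g=\sum_{j=1}^k\beta_jz_j$ with $\beta_j=O(1)$ and $\beta_k=\rho_k+O(\epsilon)$. On $\Omega$ we have $g=G+O(\epsilon)$, where $G=\sum\beta_jh_j$. Apply (3) to the set of all cells contained in $A=I_l^\pm$. This gives
$$\bar G_A=\rho_l\,s_{A,I_l}+O(\epsilon).\tag{8}$$
Since $G$ is constant on the cells of $\mathcal A_k$, it follows that $|G|\le\rho_k+O(\epsilon)$. Its values on $I_k^+$ and $I_k^-$ differ by $2\beta_k$, so they are $\pm\rho_k+O(\epsilon)$.

For $l>k$, equation (8) forces $|s_{A,I_l}|<1$, and thus $z_k(A)=z_k(I_l)$. So $c_l=0$ for $l>k$. On $\Omega$ we now have $z_k=h_k+\xi_k$, with $\xi_k=O(\epsilon^3)$ in the required span.

*Step 4: approximate values on bridges.* By (7) with $\psi=\rho_kh_k$, the loss of $z_k$ on the edges between cells is at least $\rho_k\ell_k$. Also $h_k=\frac12(z_k-z_k\circ\pi)$ on $\Omega$, so
$$\sum|z_k(u)-z_k(v)|\ge\sum|h_k(u)-h_k(v)|.$$
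Hence (5) holds with $z_k$ in place of $f$, with $\ge$ in its first relation. Comparison with (6) gives $\Phi(z_k)\le\Phi(H_k)+O(\epsilon^5)$.

Move each $z_k(u,v)$ to the nearest point $\tau_{uv}$ of the interval with endpoints $h_k(u),h_k(v)$. This moves it by $O(\epsilon^3)$ and changes $\Phi$ by $O(\epsilon^6)$. On this interval $\phi_{uv}$ is concave, and $H_k(u,v)$ is an endpoint. If the interval has length $2$, then $\phi_{uv}$ is larger by $2\epsilon^4$ at the other endpoint. If it has length $1$, the difference is at least $\epsilon^3/2-\epsilon^4$. Therefore
$$\phi_{uv}(\tau_{uv})-\phi_{uv}(H_k(u,v))\ge\epsilon^4|\tau_{uv}-H_k(u,v)|.$$
Summing shows that $z_k=H_k+O(\epsilon)$ on the bridges, and thus $g=EG+O(\epsilon)$ there.

*Step 5: exact ties on bridges.* We claim that $|g(u,v)|\ge\frac12$ if at least one end is in $I_k$. If both are, then $EG(u,v)=G(u)$, and Step 3 applies.

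Otherwise the end outside $I_k$ lies in a cell $I_j^\pm$ of $\mathcal A_k$ with $j<k$. Let $I_i$ be the smallest cell containing both ends. It contains $I_j$ and properly contains $I_k$, and the cell $B$ in the definition of $E$ is one of its halves. By (8),
$$|EG(u,v)|\ge\rho_k-\rho_j-\rho_i-O(\epsilon).$$
If $d_j<d_k$, then $\rho_j$ and $\rho_i$ are below $\rho_k/4$. If $d_j=d_k$, then $k-j\ge2^{d_i}>i/2$, so $\rho_k-\rho_j>2\rho_i$. In both cases $\rho_k-\rho_j-\rho_i$ is a positive integer, which proves the claim.

If such a bridge were strictly between its ends, the right-hand side of (3) at the bridge would be $O(\epsilon^4)$. The left-hand side has absolute value at least $\epsilon^3/2$. So the bridge has the value of one end, and Step 4 tells us which. This proves (ii).

*Step 6: the small values.* Now $z_k=H_k+O(\epsilon^3)$ on all bridges. By (4), the equation $\langle z_k,z_j\rangle=0$ becomes
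$$\sum_{u\in\Omega}\xi_k(u)h_j(u)=-\epsilon^5\sum_{u\ne v}\theta_{uv}H_k(u,v)H_j(u,v)+O(\epsilon^6)\qquad(0\le j<k).$$
Taking linear combinations, we find that $\xi_k=-\epsilon^5\Theta_k(A)+O(\epsilon^6)$ on each $A\in\mathcal A_{k-1}$. This proves (i). By the choice of $\theta$, the $k-1$ cells outside $I_k$ have distinct small values. The halves of $I_k$ have values near $\pm1$, which proves (iii). □

By Lemma 7, our corners satisfy the hypothesis of Lemma 6 on the set consisting of $\Omega$ and the bridges. The $K$ output gates therefore lie at $K$ distinct points. Since $L\le p^2$, Lemma 5 gives Theorem 1(b) with $c=30C$.

## 6. Polynomially Many Rows

The previous construction loses a power of $p$. To avoid this we let order $p^2$ level sets cut each of many square grids into order $p^4$ pieces.

In this section $\eta$ is a small absolute rational constant, and $r$ is large in terms of $\eta$. The constants in $O(\cdot)$ are absolute and independent of $\eta$. Put $\nu=q^{-2}$ and $w=\sqrt\nu/\eta$, where $q\ge r^2$ is an integer.

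### 6.1. Prescribing values

Take a star with center $o$ of mass $M\in[r/\eta,3r/\eta]$ and $4r$ leaves. There are $r$ *terminals* $a$, two *guards* $a^+,a^-$ for each terminal, and $r$ *drivers* $b$. Leaf $e$ is joined to $o$ with weight $\rho(e)$, equal to $1$ for guards, $2$ for terminals and $8$ for drivers.

Let integers $\zeta_b(a)\in[-r,r]$ be given, and put $\zeta_b(a^\pm)=\pm2r$. Between each guard or terminal $e$ and each driver $b$ place a bridge $(e,b)$. Both of its edges have weight $\eta/r$, and its mass is
$$m_{eb}=(3r-\zeta_b(e))\nu\le m:=5r\nu\le5r^{-3}.$$
The *block* of a leaf consists of the leaf and its adjacent bridges. Drivers have mass $1$. The masses of the other leaves are chosen so that their blocks have mass $1$.

Finally attach a *network* $\mathcal N$ of vertices of mass $\nu$. A *valve* of $a$ is a gate with inputs $a,a^+,a^-$. We assume the following.

(N1) All edges leaving $\mathcal N$ are input edges of valves, and their total weight at any leaf is at most $\eta$.

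(N2) The edges leaving any $S\subseteq\mathcal N$ have total weight at least $\eta^{-1}\max\{\mu(S),\sqrt{\mu(S)}\}$.

These conditions imply $\mu(\mathcal N)\le r$.

**Lemma 8.** *In every sequential solution with $4r$ dimensions, each driver $b$ has a dimension $k$ with the following properties. All gates take medians, $|g|\le1$ on $\mathcal N$, and a non-constant affine function $X_b$ of $x_k$ satisfies $|X_b-\zeta_b(a)|<\frac12$ at every valve of every terminal $a$.*

*Proof.* We show by induction that the leaves can be ordered as $e_1,\dots,e_{4r}$, with $\rho$ non-decreasing, so that for suitable signs of the $x_k$:

(i) $\sigma_k\le\rho(e_k)+0.1$. On the block of $e_k$ the vector $x_k$ is constant, with value in $[0.9,1.1]$, and elsewhere $|x_k|\le2/M$.

(ii) $x_k(e)=x_k(o)$ for all leaves $e\notin\{e_1,\dots,e_k\}$.

(iii) $x_k(e,b)=x_k(e)$ whenever $b\notin\{e_1,\dots,e_k\}$.

Fix $k$ and write $x=x_k$. Call $e_1,\dots,e_{k-1}$ and their blocks *old*, and the other leaves *new*. Let $\rho$ be the least weight of a new leaf. By (i), the function $\Gamma=\sum_{j<k}\sigma_j|x_j|$ is $O(1)$ everywhere and $O(\eta)$ outside the old blocks. By (2), $|g-\sigma_kx|\le\Gamma$.

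*Step 1: auxiliary vertices.* Apply (1) to the indicator of a new leaf of weight $\rho$. This gives $\sigma_k\le\rho+O(\eta)\le9$. Hence
$$\Big|\sum_S\mu g\Big|\le9\sqrt{\mu(S)}+\mu(S)\max_S\Gamma.$$
By Section 4, bridges lie between their ends and gates take medians. Also, all values on $\mathcal N$ lie in the range of the valve values. Otherwise the set of network vertices above that range, or the set below it, would contradict (3) and (N2).

*Step 2: one large leaf.* Put $y=x-x(o)$. The star edges give $\sum_e\rho(e)|y(e)|\le\sigma_k$. By (N1), the function $|y|1_{\mathcal N}$ has loss at most $10$. Decomposing it into upper level sets and using (N2) gives
$$\|y1_{\mathcal N}\|\le10\eta,\qquad\sum_{\mathcal N}\mu|y|\le10\eta.$$
The bridges contribute $O(r^{-2})$ to both $\sum\mu|y|$ and $\|y\|^2$. Thus $\sum\mu|y|=O(1)$. Since $\|y\|\ge1$, we also have $\sum_ey(e)^2\ge1-O(\eta)$.

Centering gives $x(o)=O(1/M)$. The equations $\langle y,x_j\rangle=0$ and (i) give $y(e_j)=O(1/M)$ for old leaves. Consequently
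$$\sum_{e\text{ new}}\rho(e)|y(e)|\le\rho+O(\eta),\qquad\sum_{e\text{ new}}y(e)^2\ge1-O(\eta).$$
After a choice of sign, one new leaf $e_k$ of weight $\rho$ has $x(e_k)=1+O(\eta)$, and $\sigma_k=\rho+O(\eta)$.

At any other new leaf, $x$ and $g$ are $O(\eta)$, and so is the weight of its edges outside the star. Then (3) gives (ii). By Step 1, $x=O(1/M)$ outside the block of $e_k$, since at most one input of a valve is large.

*Step 3: its bridges follow it.* Let $v$ be a bridge at $e_k$, and suppose $\tau=x(e_k)-x(v)>0$. The vector $z=x+\tau1_v$ has the same loss as $x$, while
$$\|\Pi z\|^2=1+\tau\mu(v)\big(x(v)+x(e_k)-O(m)\big)\ge1+\tau\mu(v)(1-O(\eta)).$$
So (1) gives $\Gamma(v)\ge\rho/2-O(\eta)$. If $e_k$ is not a driver, then $v$ is in no old block and $\Gamma(v)=O(\eta)$. If it is a driver, then $\rho/2=4$ and $\Gamma(v)\le2.1\cdot1.1+O(\eta)$. Both cases are contradictory, so $x$ is constant on the block of $e_k$.

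*Step 4: closing the induction.* Let $F$ be the union of $\mathcal N$ and the old blocks. For $1\le j<k$, the vector $x_j-x_j(o)$ vanishes outside $F$, by (ii) and (iii). It is orthogonal to $x$, so (i) gives
$$\Big|\sum_{\text{block of }e_j}\mu x\Big|\le\frac5M\sum_F\mu|x|.\tag{9}$$
The last sum is $O(r/M+rm)=O(\eta)$. Hence $x(e_j)=O(\eta/M)$. Centering now gives $Mx(o)=-1+O(\eta)$. With Step 1, this proves (i).

It remains to check (iii) when $e$ is old. Here $x(e)>x(o)=x(b)$, so (3) gives $g(e)=\rho(e)+O(\eta)$. All earlier dimensions agree at $e$ and $(e,b)$, and hence $g(e,b)=g(e)+O(1/M)>0$. Equation (3) at the bridge then excludes $x(e,b)<x(e)$. This completes the induction. By (i) and (2), $|g|\le1$ on $\mathcal N$.

*Step 5: the terminal dimensions.* Let $2r<k\le3r$, and let $Y$ be the maximum of $|x|$ over old leaves. All guards are old, so Step 1 and (iii) give $|x|\le Y$ on $F$. Then (9) gives $Y\le O(\eta)Y$, so $x=0$ on $F$.

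Thus each of these $r$ dimensions is centered, vanishes on $\mathcal N$ and the guard blocks, is constant on each terminal block, and is constant on the set consisting of $o$ and the drivers. Such vectors form a space of dimension $r$, which they therefore span. It follows that in each later dimension all terminal blocks have the same weighted sum.

*Step 6: the driver dimensions.* Let $k>3r$, $b=e_k$ and $z=x/x(b)$. Let $Y$ be the maximum of $|z|$ over old leaves. On $F$ we have $|z|\le Y$, except on the bridges at $b$, where $z=1$. The weighted sum of $z$ over the block of an old leaf $e$ is therefore
$$z(e)+m_{eb}+O(rmY),$$
with $m_{eb}=0$ if $e$ is a driver. By (9), this sum is $O(\eta)(Y+m)$. Hence $Y=O(m)$.

Let $\alpha=O(\eta m)$ be the common sum over terminal blocks, and put $X_b=(z-\alpha)/\nu+3r$. Since $rm^2\le25\nu/r$,
$$X_b(a)=\zeta_b(a)+O(1/r),\qquad X_b(a^\pm)=\pm2r+O(\eta r).$$
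Each terminal lies between its guards, so its valves take its value. □

### 6.2. The grids

We may assume that $t\ge5$ is an integer. Let $d\geq2$ be an integer, and put
$$r=14td,\qquad R=\Big\lfloor\frac{\eta^2q}{4(t+3)d^2}\Big\rfloor.$$
Suppose $1\le R\le d^{t-1}$. As *labels* take the $dR$ elements $\lambda$ of $R$ cosets of the diagonal in $(\mathbb Z/d)^t$, written with entries in $\{1,\dots,d\}$. Each letter occurs $R$ times in each position.

For each label take a grid $\{0,\dots,d^2-1\}^2$ without its four corners. Join neighbors with weight $w$ whenever at least one is an inner point. Give the point $(u,v)$ a *target*, with the $2d+t$ coordinates
$$\Big\lfloor\frac{u+i}d\Big\rfloor\ \ (0\le i<d),\qquad\Big\lfloor\frac{v+i}d\Big\rfloor\ \ (0\le i<d),\qquad\lambda_1,\dots,\lambda_t.$$
The first two groups sum to $u$ and $v$, so all targets are distinct. Assign one driver to each coordinate, and put $\zeta_b(a)=0$ for the remaining drivers. A terminal is then specified by its vector of coordinates.

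We make each boundary point the output gate of its own formula, which computes its target. On a side where $v$ is fixed, write $u=jd+l$ with $0\le l<d$. Then
$$\Big\lfloor\frac{u+i}d\Big\rfloor=\operatorname{med}\big(j,\ j+1,\ d\cdot1[l+i\ge d]\big).$$
So one median of three terminals, out of $2d+1$ reserved for this side, gives the first group of coordinates. All of these terminals carry the second group for this side, and zeros in the third. The other sides are treated in the same way, and all grids share the terminals.

Next, for $i=1,\dots,t$, take the median of the current expression and two more terminals. Both have $\lambda_i$ in label coordinate $i$. In all other coordinates one has $r$ and the other $-r$. This sets label coordinate $i$ and preserves the rest. Altogether we need $8d+4+2td\le r$ terminals.

Replace each occurrence of a terminal by a separate valve, and let $\mathcal N$ consist of all gates and inner points. A terminal occurs at most $4d^2R$ times, and valve inputs have weight at most $(t+3)w$. So (N1) holds by the choice of $R$.

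For (N2), suppose $S$ contains $s$ gates and the set $S_\lambda$ of inner points of grid $\lambda$. At least $2s$ input edges leave $S$, because each gate is an input of at most one gate. At least $\sqrt{|S_\lambda|}$ grid lines meet $S_\lambda$, and each has an edge leaving $S_\lambda$. In total, at most $s$ of these grid edges end in $S$. The weight leaving $S$ is thus at least
$$w\Big(s+\sum_\lambda\sqrt{|S_\lambda|}\Big)\ge w\max\{\sqrt{|S|},\ |S|/d^2\}.$$
Since $d^2\le q$, this gives (N2).

**Lemma 9.** *In every sequential solution with $4r$ dimensions, the $dR(d^2-2)^2$ inner grid points are drawn at distinct points.*

*Proof.* Fix a coordinate with driver $b$, a grid, and $\tau\in\mathbb Z+\frac12$. Choose the sign of $x_k$ so that $X_b$ increases with it. Let $S=\{X_b>\tau\}$. Form $S'$ by replacing the part of $S$ in this grid by the set of points whose target coordinate exceeds $\tau$.

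By Lemma 8, $X_b$ differs from the target by less than $\frac12$ on the boundary. So $S$ and $S'$ differ only at inner points, say at $D$ of them. By (3), $\sigma(1_S)=\langle g,1_S\rangle$, and Lemma 3 gives
$$\sigma(1_S)-\sigma(1_{S'})\le\langle g,1_S-1_{S'}\rangle\le\nu D.$$

The target coordinate is monotone along one family of grid lines and constant along the other. On a line of the first family, $S$ cuts at least as many edges as $S'$. On a line of the second family, $S'$ cuts none, while $S$ cuts at least two if it differs from $S'$ there. Hence
$$\sigma(1_S)-\sigma(1_{S'})\ge2wD/d^2\ge2\nu D/\eta.$$
Thus $D=0$. The position of an inner point therefore determines its target. □

### 6.3. Choice of parameters

Let $p<n\le p^t$. By reducing $c_t$ we may assume that $n$ is large in terms of $t$. For a small $\delta>0$ depending on $t$, take
$$d=\lfloor\delta\min\{p,n^{1/5}\}\rfloor,\qquad q=\Big\lfloor\sqrt{\eta n/(2r)}\Big\rfloor.$$
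Smallness of $\delta$ gives $4r\le p$, $q\ge r^2$ and $R\ge1$. For large $n$, also $r$ is large and $R\le\sqrt n\le(2d/\delta)^{t/2}\le d^{t-1}$.

The vertices other than $o$ have total mass at most $5r$. Giving all remaining rows to $o$ makes $M\in[r/\eta,3r/\eta]$.

By Lemmas 5 and 9, the first $4r$ dimensions produce at least $dR(d^2-2)^2$ points, and further dimensions cannot reduce this number. Up to a factor depending on $t$, it equals $d^{5/2}\sqrt n$, and hence $\min\{n,p^{5/2}\sqrt n\}$. This proves Theorem 1(c).

## 7. Discussion and Concluding Remarks

For connected tables, the two-point result does not extend to a binary tree, but it does extend to the concentration statement of Theorem 4: the $K$ heaviest points carry all but a fraction $p^5/K$ of the rows. The factor $p^5$ has the right order. For $n=p^5$, Theorem 1(c) gives a table in which any set of at most $c_5p^5/2$ points misses at least a fraction $c_5/2$ of the rows.

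Theorem 1 determines $N(n,p)$ exactly for $n\ge p^c((p+1)!)^2$, and within a factor depending on $t$ for $n\le p^t$. Between these ranges it leaves a gap of a fixed power of $p$.

Our examples are worst cases. They use many variables, most categories contain a single row, and distinct points can be very close. They do not contradict the practical experience reported by de Leeuw and Michailidis [2003], and they say nothing about minimizing over all $p$ dimensions simultaneously. They do show that recursive splitting and sequential WCA are different methods.

## References

K.A. Baker and A.F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Mathematische Zeitschrift*, 143:165–174, 1975.

J. de Leeuw and G. Michailidis. Weber correspondence analysis: The one-dimensional case. Manuscript dated March 24, 2003.

W.J. Heiser. Correspondence analysis with least absolute residuals. *Computational Statistics and Data Analysis*, 5:337–356, 1987.

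L. Yang, A. Qi, C. Huang, and J. Huang. Graph Fourier transform based on $\ell_1$ norm variation minimization. arXiv:1908.06672, 2019.
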